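# An elementary proof of the weak Besov criterion for priors based on Pareto distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rivoirard (2001) studied a prior under which the wavelet coefficients are independent, shifted and truncated Pareto($p$) variables with random signs and scale $C2^{-j\delta}$ at level $j$. He proved that its realizations lie almost surely in the weak Besov space $\mathcal W^*(r,p)$ if and only if $r/2<\delta p$. We give a short proof of this theorem for all positive values of the parameters. Necessity follows from Bernoulli's law of large numbers, and sufficiency from one fractional moment. The proof allows any deterministic truncation levels bounded away from zero, including no truncation. It also shows that membership has probability zero when $r/2\ge\delta p$.

**Key Words:** law of large numbers, Pareto distribution, random wavelet series, weak Besov spaces.

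**AMS subject classification:** 62G05, 60F05, 42C40.

## 1 Introduction

### 1.1 Motivation

Consider a signal $f$ whose wavelet coefficients are drawn from a prior. To interpret the prior, one needs to know which function spaces contain its realizations. For strong Besov spaces, Abramovich, Sapatinas and Silverman (1998) answered this question for mixtures of a Gaussian law and a point mass. Bochkina (2013) and Horst, Jahn and Voigtlaender (2024) treated more general laws under moment conditions. Sullivan (2017) studied series priors with heavy-tailed stable coefficients.

Weak Besov spaces are defined by counting the coefficients above a threshold. They arise in the description of maxisets of thresholding rules by Cohen, DeVore, Kerkyacharian and Picard (2001). Rivoirard (2001) proposed a Pareto prior adapted to these spaces. The main theorem of that paper, its Theorem 3.1, states that $f\in\mathcal W^*(r,p)$ almost surely exactly when $r/2<\delta p$. A journal version appeared as Rivoirard (2004). Our comparisons refer to the proof in the preprint, which is the only proof of the theorem that we have seen.

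There, necessity is obtained by transforming the coefficients into a weighted empirical process, whose modulus of continuity is bounded by an inequality from Shorack and Wellner (1986). The argument also uses an auxiliary exponent $\delta'<\delta$, the Borel–Cantelli lemma, and a restriction on $r$ that is removed afterwards by an embedding. For sufficiency, the three-series theorem is invoked, and then small and large thresholds are treated separately, each by its own discretization. The estimate for large thresholds uses the explicit truncation levels. Our purpose is to show that these steps can all be avoided.

### 1.2 Outline

For necessity, we keep Rivoirard's idea of testing geometrically decreasing thresholds against a block of resolution levels. In his proof, the block grows as the threshold decreases. We fix its length $L$, and take as threshold the scale of the prior at the level just before the block. As the block moves to finer levels, the $L$ exceedance probabilities stay constant while the numbers of coefficients tend to infinity. Bernoulli's law of large numbers then gives a lower bound proportional to $L$, and $L$ is arbitrary. No rate of convergence is needed, and the boundary case $r/2=\delta p$ needs no separate treatment.

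For sufficiency, we remove the supremum over thresholds at the outset, by the classical inclusion of the strong space in the weak one. Rivoirard (2001) records this inclusion but does not use it in his proof. A Pareto($p$) variable has no moment of order $p$, so we use a moment of slightly lower order, and what remains is a geometric series.

Both tools are standard. Laws of large numbers within a level are used for strong Besov spaces, for instance by Bochkina (2013). Fractional moments are a usual device for heavy-tailed series, as in Sullivan (2017). The contribution of this note is the reduction of the theorem to these tools.

### 1.3 Contents

Section 2 fixes the notation for weak Besov spaces. Section 3 describes the prior and states the theorem. The complete proof is in section 4.

## 2 Weak Besov spaces

### 2.1 Wavelet series representation

In a periodic wavelet basis, write

$$f=\beta_{-10}\,\psi_{-10}+\sum_{j\ge0}\sum_{k\in\mathcal I_j}\beta_{jk}\psi_{jk},\qquad \mathcal I_j=\{0,\dots,2^j-1\}.$$

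As in Rivoirard (2001), membership in a weak Besov space is a property of the coefficients. We therefore identify $f$ with the sequence $(\beta_{jk})$. No property of the wavelets, and no convergence of the series, is used below.

### 2.2 Definition of weak Besov spaces

For $\lambda>0$, let $N_f(j,\lambda)=\#\{k:\ |\beta_{jk}|>\lambda\}$.

**Definition 2.1.** Let $0<p,r<\infty$. The weak Besov space $\mathcal W^*(r,p)$ consists of those $f$ for which

$$S(f):=\sup_{\lambda>0}\ \lambda^p\sum_{j\ge0}2^{j(\frac r2-1)}N_f(j,\lambda)<\infty .$$

Rivoirard's definition also includes the level $j=-1$. That level adds at most $2^{1-r/2}|\beta_{-10}|^p$ to the supremum, so the space is the same. The sum is nonincreasing in $\lambda$, so the supremum may be taken over rational $\lambda$, and $S$ is measurable.

## 3 Realizations of the Pareto prior

### 3.1 The prior model

Let $X$ be a Pareto($p$) variable, so that $\mathbb P(X>t)=t^{-p}$ for $t\ge1$. Given positive constants $\delta$, $C$ and $M$, put $\alpha_j=C2^{-j\delta}$ and choose deterministic truncation levels $\mu_j\in[M,\infty]$. The coefficient $\beta_{-10}$ is any fixed real number. The other coefficients are independent, and

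$$|\beta_{jk}|\ \text{ has the law of }\ \min\big(\alpha_j(X-1),\,\mu_j\big),\qquad j\ge0,\ k\in\mathcal I_j. \tag{3.1}$$

In particular,

$$\mathbb P(|\beta_{jk}|>\lambda)=(1+\lambda/\alpha_j)^{-p}\qquad\text{for }0<\lambda<M. \tag{3.2}$$

Rivoirard's prior is the case where the $\beta_{jk}$ are symmetric and $\mu_j=\sqrt{\max\big(M^2,-2\log(\alpha_j^p)\big)}$.

### 3.2 The main result

**Theorem 3.1.** *Let $p,r,\delta,C,M\in(0,\infty)$. For $j\ge 0$, let $\alpha_j=C2^{-j\delta}$ and $\mu_j\in[M,\infty]$. Suppose that $\beta_{-10}$ is fixed and that the other coefficients of $f$ are independent and satisfy (3.1). Then*

$$\mathbb P\big(f\in\mathcal W^*(r,p)\big)=\begin{cases}1&\text{if } r/2<\delta p,\\[2pt] 0&\text{if } r/2\ge\delta p.\end{cases}$$

*In particular, $f\in\mathcal W^*(r,p)$ almost surely if and only if $r/2<\delta p$.*

For Rivoirard's choice of $\mu_j$, the last assertion is Theorem 3.1 of Rivoirard (2001).

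**Note.** When $r/2<\delta p$, the proof shows that $\sum_{j\ge0}\sum_{k}2^{j(r/2-1)}|\beta_{jk}|^p$ is almost surely finite. This is the coefficient condition associated with the strong Besov space $\mathcal B_{s,p,p}$, where $s=\frac r{2p}-\frac12$. So, for every $r>0$, this prior gives probability zero to the sequences that satisfy the weak condition but not the strong one.

## 4 Appendix: Proof of Theorem 3.1

**Proof of necessity:** Suppose that $r/2\ge\delta p$. Fix an integer $L\ge1$, and let $n$ be large enough that $\alpha_n<M$. By (3.2), for $1\le m\le L$, the count $N_f(n+m,\alpha_n)$ is binomial with $2^{n+m}$ trials and success probability $(1+2^{m\delta})^{-p}$. This probability does not depend on $n$.

In Definition 2.1, take $\lambda=\alpha_n$ and keep only the levels $n+1,\dots,n+L$. Since $\alpha_n^p\,2^{(n+m)r/2}\ge C^p2^{m\delta p}$, we get

$$S(f)\ \ge\ T_n:=C^p\sum_{m=1}^{L}2^{m\delta p}\,\frac{N_f(n+m,\alpha_n)}{2^{n+m}}.$$

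Apply Bernoulli's weak law of large numbers to each of the $L$ terms. As $n\to\infty$,

$$T_n\ \overset{\mathbb P}{\longrightarrow}\ C^p\sum_{m=1}^{L}\left(\frac{2^{m\delta}}{1+2^{m\delta}}\right)^{p}\ >\ L\,(C/2)^p .$$

Therefore

$$\mathbb P\big(S(f)\le L(C/2)^p\big)\ \le\ \lim_{n\to\infty}\mathbb P\big(T_n\le L(C/2)^p\big)=0 .$$

This holds for every $L$, so $S(f)=\infty$ almost surely. $\square$

**Proof of sufficiency:** Suppose that $r/2<\delta p$. Then $a:=1+\delta p-r/2>1$, and we can choose $\theta\in(1/a,1)$. By (3.1),

$$\mathbb E|\beta_{jk}|^{p\theta}\ \le\ \alpha_j^{p\theta}\,\mathbb E X^{p\theta}=\alpha_j^{p\theta}\int_1^\infty p\,t^{p\theta-p-1}\,dt=\frac{\alpha_j^{p\theta}}{1-\theta}.$$

Since $\lambda^p\mathbb 1_{|x|>\lambda}\le|x|^p$ for every $\lambda>0$,

$$S(f)\ \le\ B:=\sum_{j\ge0}\sum_{k\in\mathcal I_j}2^{j(\frac r2-1)}|\beta_{jk}|^p .$$

As $0<\theta<1$, we have $(\sum_i x_i)^\theta\le\sum_i x_i^\theta$ for nonnegative $x_i$. Hence

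$$\mathbb E B^\theta\ \le\ \sum_{j\ge0}2^j\,2^{j\theta(\frac r2-1)}\,\frac{\alpha_j^{p\theta}}{1-\theta}=\frac{C^{p\theta}}{1-\theta}\sum_{j\ge0}2^{j(1-a\theta)}<\infty .$$

Thus $S(f)\le B<\infty$ almost surely. $\square$

## References

Abramovich, F., T. Sapatinas and B.W. Silverman (1998). Wavelet thresholding via a Bayesian approach. *Journal of the Royal Statistical Society, B*, **60**, 725–749.

Bochkina, N. (2013). Besov regularity of functions with sparse random wavelet coefficients. arXiv:1310.3720.

Cohen, A., R.A. DeVore, G. Kerkyacharian and D. Picard (2001). Maximal spaces with given rate of convergence for thresholding algorithms. *Applied and Computational Harmonic Analysis*, **11**, 167–191.

Horst, A., T. Jahn and F. Voigtlaender (2024). Besov regularity of random wavelet series. arXiv:2411.18155.

Rivoirard, V. (2001). Bayesian thresholding with priors based on Pareto distributions. Prépublication 687, Laboratoire de Probabilités et Modèles Aléatoires, Universités Paris VI et Paris VII.

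Rivoirard, V. (2004). Thresholding procedure with priors based on Pareto distributions. *Test*, **13**, 213–246.

Shorack, G.R. and J.A. Wellner (1986). *Empirical Processes with Applications to Statistics.* Wiley, New York.

Sullivan, T.J. (2017). Well-posed Bayesian inverse problems and heavy-tailed stable quasi-Banach space priors. *Inverse Problems and Imaging*, **11**, 857–874. arXiv:1605.05898.
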